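# Query Complexity of Score-Based Discrete Diffusion Models: Large Vocabularies and Exact Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for discrete diffusion on $[S]^d$ call the score network about $d$ times in the worst case. Gaussian diffusion is now known to need only $\tilde O(\sqrt d)$ calls, and results on binary data suggest that uniform discrete diffusion might do as well. We show that this fails for large vocabularies. Every sampler needs $\tilde\Omega(\min\{d,\sqrt{Sd}\})$ score evaluations, even when the score entropy error is superpolynomially small. The bound holds for every rate matrix that resamples tokens from a fixed distribution, including uniform, absorbing and mixed rates. For $S\ge d$, it shows that the complexity of uniform diffusion is $\tilde\Theta(d)$ and separates it quadratically from Gaussian diffusion. We also prove that perfect training leaves a polynomial barrier: a sampler given the *exact* score of uniform diffusion, at arbitrary real times, needs $\Omega(\sqrt{d/\log(dS)})$ evaluations.

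## 1 Introduction

Discrete diffusion models (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024) generate $d$ tokens from a vocabulary of size $S$ by reversing a continuous-time Markov chain (CTMC). One evaluation of the score network gives information about all positions at once. This raises the hope of sampling with far fewer than the $d$ evaluations of an autoregressive model.

Zhang, Chen and Gu (2025) analyzed a time-discretized sampler for the uniform rate matrix on $[S]^d$ and obtained error bounds nearly linear in $d$. They asked for accelerated algorithms and for tight bounds under more general rate matrices. Dmitriev et al. (2026a) later showed that $\tilde O(d)$ evaluations suffice for any data distribution, with only logarithmic dependence on $S$.

Two recent results suggest that a large acceleration is possible. Gaussian diffusion can sample general distributions with $\tilde O(\sqrt d)$ evaluations (Chen et al., 2026; Wang and Zhang, 2026). On random binary codes, uniform diffusion also achieves $\tilde O(\sqrt d)$, whereas masked diffusion needs $\tilde\Omega(d)$ (Chen and Wang, 2026).

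Language models, however, often have $S\ge d$. For example, Lou et al. (2024) use $S=50{,}257$ and $d$ up to about $10^3$. Moreover, the known lower bound for general uniform-diffusion samplers relies on adversarial score errors. We ask whether acceleration survives a large vocabulary, and whether any barrier survives exact scores. Our contributions are as follows.

1. **The linear rate is optimal for large vocabularies.** For every resampling rate matrix, any sampler needs $\tilde\Omega(\min\{d,\sqrt{Sd}\})$ evaluations (Theorem 1). For uniform noise and $S\ge d$, no higher-order solver, corrector or adaptive schedule improves the worst-case exponent. Gaussian diffusion on the same data is quadratically faster (Corollaries 1 and 2).

2. **A lower bound without score error.** For uniform noise and every $S\ge2$, sampling from exact scores requires $\Omega(\sqrt{d/\log(dS)})$ evaluations (Theorem 2). The sampler may use exact real arithmetic and arbitrarily close time points.

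**Notation.** We write $x^j$ for the $j$-th token of $x$, and $x^{J\leftarrow a}$ for $x$ with the tokens in $J$ replaced by $a$. Neighbors are words at Hamming distance $\mathrm{Ham}$ equal to one. We set $D_I(u\Vert v)=u\log(u/v)-u+v$, and $\mathrm{kl}$ is the KL divergence between Bernoulli laws. The letters $C,c$ denote positive universal constants that may change between lines. Tildes hide powers of $\log(dS/\epsilon)$.

## 2 Related Work

**Table 1.** Score evaluations needed for constant total variation error.

| Noise | Scores | Result | Scope | Reference |
|---|---|---|---|---|
| Uniform | estimated | $\tilde O(d)$ | all data | Dmitriev et al. (2026a) |
| Gaussian | estimated | $\tilde\Theta(\sqrt d)$ | worst case | Xun and Price (2026); Chen et al. (2026) |
| Uniform, $S=2$ | estimated | $\tilde\Theta(\sqrt d)$ | random codes | Chen and Wang (2026) |
| Any resampling rate | estimated | $\tilde\Omega(\min\{d,\sqrt{Sd}\})$ | worst case | Theorem 1 |
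| Uniform | exact | $\Omega(\sqrt{d/\log(dS)})$ | worst case | Theorem 2 |

**Convergence Analysis of Discrete Diffusion Models.** Chen and Ying (2024) simulated the reverse chain on the hypercube by uniformization. Zhang, Chen and Gu (2025) treated general $S$ with the score frozen in time on each interval. They count intervals, each of which may use many evaluations. Dmitriev et al. (2026a) proved nearly linear upper bounds for $\tau$-leaping and a lower bound specific to that algorithm. Dmitriev et al. (2026b) and Chen and Wang (2026) replaced $d$ in the upper bound by the dual total correlation of the data.

**Query Lower Bounds.** Xun and Price (2026) introduced the idea of hiding the rate of a random code, so that only a narrow window of noise levels is informative. Chen and Wang (2026) carried this to binary uniform diffusion and to masked diffusion, and explained their difference by the width of the window. Theorem 1 follows their scheme.

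Anari et al. (2024) and Chen, Cong and Li (2025) proved lower bounds for conditional-marginal oracles. Kou and Wang (2026) studied parallel rounds for Gaussian diffusion. Wang and Zhang (2026) asked, for Gaussian noise, whether a sampler that knows its scores are exact can still be forced to search nearly $\sqrt d$ noise levels. Theorem 2 addresses the corresponding question for the number of evaluations in the discrete model.

## 3 Background on Score-Based Discrete Diffusion Models

A forward CTMC with rate matrix $Q$, started from $q_0=p_{\rm data}$, has marginals satisfying $\dot q_t=Q^\top q_t$. Its time reversal jumps from $x$ to $y$ at rate $Q(y,x)\,q_t(y)/q_t(x)$. The ratios $s_t(x)_y=q_t(y)/q_t(x)$ form the discrete score. An estimator $\hat s$ is trained by minimizing the time integral of the score entropy (Lou et al., 2024),
$$\mathcal L_t(\hat s)=\mathbb E_{x\sim q_t}\sum_{y\ne x}Q(y,x)\,D_I\big(s_t(x)_y\,\Vert\,\hat s_t(x)_y\big).$$

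## 4 Problem Setting

**Forward Process.** The state space is $[S]^d$ with $S\ge2$. Tokens evolve independently with the *resampling rate matrix*
$$Q^{\rm tok}=\mathbf 1\mu^\top-I,$$
where $\mu$ is a probability vector on $[S]$. By time $t$, a token is kept with probability $e^{-t}$ and otherwise redrawn from $\mu$. Uniform $\mu$ gives uniform diffusion, and a point mass gives masked diffusion.

**Score Model.** One evaluation takes any $t\ge0$ and $x\in[S]^d$. It returns all $d(S-1)$ numbers $\hat s_t(x)_y$, where $y$ ranges over the neighbors of $x$.

**Algorithm.** A sampler is a measurable randomized procedure that makes at most $N$ adaptive evaluations and outputs a word with law $p_{\rm out}$. It knows the forward process and the accuracy guarantee. Its other computation is unrestricted.

## 5 Main Results

We require accuracy at every time. This strengthens the usual integrated assumption, and hence strengthens the lower bound.

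**Assumption 1** (Score estimation error). For all $t\ge0$, $\mathcal L_t(\hat s)\le\epsilon e^{-t/2}$.

**Theorem 1.** *Fix $d$, $S$, $\mu$ and $\epsilon\in(0,1)$. For every sampler with $N$ evaluations, there are a data distribution and an estimator satisfying Assumption 1 such that*
$$D_{\rm TV}(p_{\rm data},p_{\rm out})\ \ge\ 1-\frac{C\,(N+1)\log^2(2d/\epsilon)}{\min\{d,\sqrt{Sd}\}}.$$

The proof is in Appendix A.1. Below the stated budget, the output is almost disjoint from the target. For uniform $\mu$, the hard distribution has full support, and its score and estimator are at most $S+1$. Thus the boundedness conditions of Zhang, Chen and Gu (2025) hold.

**Corollary 1** (Optimality of the linear rate). *Let $\mu$ be uniform, $S\ge d$, and $\epsilon$ at most a small universal constant. The least $N$ that guarantees $D_{\rm TV}\le1/10$ under Assumption 1 is $\tilde\Theta(d)$. This remains true if every token of the data is promised to be marginally uniform.*

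The last statement shows that matching the noise to the token frequencies does not remove the obstruction.

**Corollary 2** (Separation from Gaussian diffusion). *Let $d\le S\le d^{O(1)}$, and let the score errors be $d^{-A}$ for a fixed $A\ge1$. Gaussian diffusion samples every distribution on $[S]^d$ to total variation error $1/10$ with $\tilde O(\sqrt d)$ evaluations. Every resampling rate matrix requires $\tilde\Omega(d)$.*

Both corollaries are proved in Appendix A.2, where the Gaussian error is defined. The estimator in Theorem 1 may be wrong on rare inputs. Our second theorem allows no error on any input.

**Theorem 2.** *Let $\mu$ be uniform. For every sampler with $N$ evaluations of the exact score, there is a data distribution with full support and $s_0\le2S$ such that*
$$D_{\rm TV}(p_{\rm data},p_{\rm out})\ \ge\ 1-C\,(N+1)\sqrt{\frac{\log(dS)}{d}}.$$

The proof is in Appendix A.3.

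**Comparison with Chen and Wang (2026).** Their random codes have complexity $\tilde\Theta(\sqrt d)$ under binary uniform noise and $\tilde\Omega(d)$ under masking. Theorem 1 interpolates between these values as the vocabulary grows. The worst-case advantage of uniform over masked noise is therefore at most polylogarithmic once $S\ge d$. Theorem 2 needs a different construction, because the exact low-noise score of a code points toward its nearest codewords.

## 6 Overview of Key Proof Techniques

**Conditional Fluctuations.** For Theorem 1, we put a random code of size $2^k$, with $k$ hidden, on the two tokens that are least likely under $\mu$. A query is informative only if $k$ is close to the log-likelihood ratio of a word drawn from the query's posterior.

Under the forward process, this ratio fluctuates by about $\sqrt d$. Most of that fluctuation comes from tokens replaced by symbols outside the chosen pair, and the query itself fixes how many of these there are. Only swaps within the pair remain random. They contribute a fluctuation of $\tilde O(1+\sqrt{d/S})$, so a query tests only that many of the $\Theta(d)$ values of $k$.

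**Locality of Exact Scores.** For Theorem 2, the code is public. We mix about $\sqrt d$ noisy versions $H_0,H_1,\dots$ of it and place almost all the mass on one hidden level $k$.

Each query has a level $\lambda$, and its response to $D_\ell=H_\ell-H_{\ell-1}$ decays like $e^{-c(\ell-\lambda)^2}$. We plant the hidden level by multiplying the coefficients of all $D_\ell$ with $\ell>k$ by $1/d$. A query far from $k$ sees almost a constant rescaling, which cancels in the score.

**Masking the Remainder.** Exact arithmetic could still detect the tiny remainder. We hide it by perturbing the data distribution with random local operators, independently at each level.

The main difficulty is that linear combinations of answers might cancel this perturbation. We prove that $n$ queries can amplify the remainder by at most $(dS)^{O(n^2)}$, however close they are. Gaussian decay defeats this factor at distance $Cn\sqrt{\log(dS)}$. A covering argument then shows that $N$ queries test only $O(N\sqrt{\log(dS)})$ levels.

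## 7 Conclusion and Future Work

When the vocabulary is at least the sequence length, nearly linear cost is optimal for uniform discrete diffusion under score entropy error. Even exact scores leave a cost of nearly $\sqrt d$.

These results concern worst-case data and count evaluations rather than parallel rounds. We do not prove matching upper bounds for $S\ll d$ or for exact scores. We also do not know whether the factor $\sqrt S$ persists when the scores are exact.

## A Main Proofs

In both constructions the data has already been noised for time $\log2$. We therefore parametrize time by $\theta=e^{-t}/2\in(0,1/2]$.

### A.1 Proof of Theorem 1

Put $\Lambda=\log(2d/\epsilon)$, $\tau=e^{-12\Lambda}$ and $\eta=\max\{1/d,1/S\}$. By enlarging the constant in the theorem, we may assume that $\Lambda^2/d$ is below any fixed constant. In particular, $d$ is large. Relabel the tokens so that $\mu_1+\mu_2\le2/S$.

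Draw an integer $k$ uniformly from $[d/20,d/10]$. Then draw $2^k$ independent uniform codewords $\mathbf c\in\{1,2\}^d$. Let $p_{\rm data}$ be the law of a uniformly chosen codeword after time $\log 2$.

Let $\nu_t$ be the analogue of $q_t$ when the code is replaced by all of $\{1,2\}^d$. It is a product law with marginal $\nu(a)=\frac\theta2\mathbf 1\{a\le2\}+(1-\theta)\mu_a$. Call its score the *reference score*. Words with $\nu_t(y)=0$ also have $q_t(y)=0$. All estimators below return ones on such inputs, and we disregard these words. Define
$$G(\mathbf c,y)=\prod_j\frac{\theta\mathbf 1\{\mathbf c^j=y^j\}+(1-\theta)\mu_{y^j}}{\nu(y^j)},\qquad Z(y)=\frac{q_t(y)}{\nu_t(y)}=2^{-k}\sum_{\mathbf c}G(\mathbf c,y).$$
For uniform $\mathbf c\in\{1,2\}^d$, we have $\mathbb E\,G(\mathbf c,y)=1$. The following lemmas are proved in Appendix B.

**Lemma 1** (Window). *There is $w=C\Lambda^2\sqrt{\eta d}$, with $2^{-w}\le\tau$, such that the following holds for $\theta\ge1/50$. There is a function $\kappa_t(y)$, independent of the code and changing by at most $1$ between neighbors, with*
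$$\mathbb E_{\mathbf c}\big[G(\mathbf c,y)\,\mathbf 1\{|\log_2G(\mathbf c,y)-\kappa_t(y)|>w\}\big]\le\tau.$$

**Lemma 2** (Loss). *Suppose $\hat s_t$ equals the reference score on a set $\mathcal R$ and the true score elsewhere. Draw $y\sim\nu_t$, and obtain $y^{(j)}$ by redrawing token $j$ from $\nu$. Then*
$$\mathcal L_t(\hat s)\le4\sum_j\mathbb E\big[|Z(y^{(j)})-Z(y)|\,\mathbf 1\{y\in\mathcal R\}\big].$$

*Proof of Theorem 1.* Call $y$ *hit* if $\log_2G(\mathbf c,y')\ge\kappa_t(y')-w$ for some codeword $\mathbf c$ and some $y'$ with $\mathrm{Ham}(y,y')\le1$. A preliminary estimator returns the reference score in three cases:

- (a) $\theta<1/50$;
- (b) $\theta\ge1/50$ and $k\ge\kappa_t(y)+2w+1$;
- (c) $\theta\ge1/50$, $k\le\kappa_t(y)-2w-1$, and $y$ is not hit.

Otherwise it returns the true score, or ones where that is undefined.

*Accuracy.* Fix $k$ and $t$, and average over the code. In case (a), each factor of $G$ has second moment $1+\sum_{a\le2}(\theta/2)^2/\nu(a)\le1+\theta$ when $y\sim\nu_t$. Hence
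$$\mathbb E(Z(y)-1)^2\le2^{-k}\big((1+\theta)^d-1\big)\le\theta d\,e^{-d/100}\le\theta\tau.$$

In case (b), fix $y'$ within distance one of $y$. We use the soft-covering truncation of Han and Verdú (1993), cutting $G(\cdot,y')$ at $2^{\kappa_t(y')+w}$. The truncated average has variance at most $2^{\kappa_t(y')+w-k}\le\tau$. The discarded part has mean at most $\tau$. Thus $\mathbb E|Z(y')-1|\le3\sqrt\tau$.

In case (c), Lemma 1 gives $\mathbb E[Z(y')\mathbf 1\{y\text{ not hit}\}]\le\tau$ for every such $y'$.

Lemma 2 now yields $\mathbb E\mathcal L_t\le Cd\sqrt\tau\,e^{-t/2}$ for all $t$. At each time where $\mathcal L_t>\epsilon e^{-t/2}$, repair the estimator by using the true score. The result satisfies Assumption 1 for every code. By Markov's inequality, a fixed time is repaired with probability at most $Cd^{-5}$.

*Indistinguishability.* Run the sampler on the reference score. Its queries and output are independent of $k$ and the code. Our estimator can answer one of these queries differently only in the following events.

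- The time is repaired.
- We have $\theta\ge1/50$ and $|k-\kappa_t(y)|<2w+1$. This has probability at most $Cw/d$.
- We have $\theta\ge1/50$ and $k\le\kappa_t(y)-2w-1$, and $y$ is hit.

Tokens outside $\{1,2\}$ are interchangeable in $G$ and $\kappa_t$, so the last event involves at most $4d$ distinct choices of $y'$. By Markov's inequality and a union bound, its probability is at most $4d\,2^{-w}$. With the same internal randomness, the two runs therefore agree except with probability $CNw/d$.

*A test for the output.* Let $\psi(1)=1$, $\psi(2)=-1$, and $\psi=0$ elsewhere. Let $\mathcal A$ be the set of $y$ such that $\sum_j\psi(\mathbf c^j)\psi(y^j)\ge0.45d$ for some codeword $\mathbf c$.

For a random codeword and its noisy copy, the summands are independent with mean $1/2$. Hoeffding's inequality gives $\mathbb E\,p_{\rm data}(\mathcal A)\ge1-e^{-d/800}$. It also shows that a fixed word lies in $\mathcal A$ with probability at most $2^{d/10}e^{-0.45^2d/2}\le e^{-cd}$. Consequently,
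$$\mathbb E\big[p_{\rm data}(\mathcal A)-p_{\rm out}(\mathcal A)\big]\ge1-CNw/d-2e^{-cd}.$$
Some instance attains this bound, and $w/d=C\Lambda^2/\min\{d,\sqrt{Sd}\}$. $\square$

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Dmitriev et al. (2026a, Theorem 1) prove that $\tau$-leaping with horizon $T$ and step $h=O(1)$, using one evaluation per step, satisfies
$$D_{\rm KL}(p_{\rm data}\Vert p_{\rm out})\lesssim h\sum_{i=1}^{T/h}\mathcal L_{ih}(\hat s)+e^{-T}d\log S+hd\log(S/h).$$
The first term is at most $2\epsilon$. Pinsker's inequality gives the upper bound, and Theorem 1 gives the lower bound.

For the last claim, let $d=2n$ and identify $[S]$ with $\mathbb Z_S$. Put $\Pi x=(x^{2i}-x^{2i-1})_{i\le n}$. Lift a law $p$ on $[S]^n$ to $S^{-n}p(\Pi x)$, which has uniform token marginals. The forward process keeps this law constant on the fibers of $\Pi$ and resamples each difference at rate $2$. Its time-$t$ marginal is therefore $S^{-n}q_{2t}(\Pi x)$.

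The lifted score lists every entry of $s_{2t}(\Pi x)$ twice. Lifting an estimator in the same way gives loss $2\mathcal L_{2t}$. A sampler for the lift thus yields a sampler for $p$ with the same number of evaluations, and Theorem 1 applies with $n$ and $\epsilon/2$. For odd $d$, append a uniform token. $\square$

*Proof of Corollary 2.* Let $X\in\mathbb R^d$ satisfy $\mathbb E\Vert X\Vert^2\le d$, and let $p_v$ be the law of $X+\mathcal N(0,vI)$. Define
$$\epsilon_{\rm sc}^2=\sup_{v\ge v_0}v\,\mathbb E_{p_v}\Vert\hat s_v-\nabla\log p_v\Vert^2.$$
Chen et al. (2026, Theorem 1.1), with trade-off parameter $d^{-1/2}$, sample $p_{v_0}$ using $O(\sqrt d\log^6(d/v_0))$ evaluations. The total variation error is at most $0.01+O(\epsilon_{\rm sc}d^{1/4}\log^3(d/v_0))$.

Embed token $a$ as $a/S$, take $v_0=(dS)^{-2}$, and round the output. Rounding a sample from $p_{v_0}$ recovers $X$ with probability $1-o(1)$. This gives the upper bound when $\epsilon_{\rm sc}^2\le d^{-A}$. The lower bound is Theorem 1. $\square$

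### A.3 Proof of Theorem 2

Put $R=dS$. By enlarging the constant in the theorem, we may assume that $d$ is large and $N\le\sqrt d/6$.

**Queries as linear measurements.** Let $\pi$ be uniform on $[S]^d$, and write $\langle F,g\rangle=\mathbb E_\pi[Fg]$. Put $\chi_a=S\mathbf 1_{\{a\}}-1$ and
$$K_\theta(x,z)=\prod_j\big(1+\theta\chi_{x^j}(z^j)\big),\qquad\text{so that}\qquad\langle K_\theta(x,\cdot),K_\rho(y,\cdot)\rangle=K_{\theta\rho}(x,y).$$
Suppose $p_{\rm data}(y)\propto\Psi(K_{1/2}(y,\cdot))$ for a linear functional $\Psi$. Then $q_t(y)\propto\Psi(K_\theta(y,\cdot))$.

To a query $(x,\theta)$ we associate $f=K_\theta(x,\cdot)$ and the space $V=\mathrm{span}\{K_\theta(y,\cdot):\mathrm{Ham}(x,y)\le1\}$. Every factor of $f$ has mean one and takes values in $[1/2,S]$. For query $i$ we write $f_i$ and $V_i$, and $f_{ij}$ is the $j$-th factor of $f_i$.

A *$J$-multiplier* is a function $\varphi$ of $z^J$ with $|\varphi|\le1$. An *elementary operator* $E$ is specified by $J\subseteq[d]$ and $a,b\in[S]^J$:
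$$(Eg)(z)=\mathbf 1\{z^J=b\}\,g(z^{J\leftarrow a}),\qquad|E|=|J|,\qquad w_E=R^{-10(1+|E|)}.$$
The empty set gives the identity. If $\varphi$ is a $J'$-multiplier, then for some $(J\cup J')$-multiplier $\varphi'$,
$$E(\varphi f)=(2S)^{|E|}\varphi'f.\tag{1}$$
There are at most $R^{2s}$ operators with $|E|=s$, so
$$\sum_Ew_E(2S^2)^{|E|}\le2R^{-10}.\tag{2}$$

**The code and its levels.** Define
$$\alpha(\theta)=\theta+\frac{1-\theta}S,\qquad\mathcal I(p)=\mathrm{kl}(p\Vert1/S),\qquad\theta_*=\frac18,\qquad\alpha_*=\alpha(\theta_*).$$
We will use $\mathcal I''\ge4$, which implies $\mathcal I(\alpha_*)\ge1/128$.

Take a list of $M=\lceil e^{d\mathcal I(\alpha_*)}\rceil$ codewords in $[S]^d$. Let $r(x)$ be the largest number of positions in which $x$ agrees with a codeword. With $L=\lceil\sqrt d\rceil$ and $0\le\ell\le L$, set
$$\rho_\ell=1-\ell/L,\qquad H_\ell=\frac1M\sum_{\mathbf c}K_{\rho_\ell}(\mathbf c,\cdot),\qquad D_\ell=H_\ell-H_{\ell-1}.$$
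Here $H_{-1}=0$, and $H_L=1$. Finally, let
$$\mathcal A_k=\{z:|r(z)-d\,\alpha(\rho_k/2)|\le\sqrt{d\log d}\}.$$

**Lemma 3** (Code). *There is a code with the following properties.*

*(i) For all $x,s,J,b$, the number of codewords that agree with $x$ in exactly $s$ positions and satisfy $\mathbf c^J=b$ is within $R^2(\sqrt{n_s}+1)$ of its expectation for a uniformly random code. Here $n_s=Me^{-d\mathcal I(s/d)}$.*

*(ii) For each $k\le L/2$, the law with density $y\mapsto\langle H_k,K_{1/2}(y,\cdot)\rangle$ with respect to $\pi$ gives $\mathcal A_k$ mass at least $1-1/d$.*

Fix such a code. Define $\vartheta(x)\in[1/8,1]$ by $\alpha(\vartheta(x))=\max\{r(x)/d,\alpha_*\}$. The *level* of a query $(x,\theta)$ is the real number
$$\lambda=L(1-\hat\rho),\qquad\text{where }\hat\rho=\min\{1,\vartheta(x)/\theta\}.$$

**The hard distributions.** Put $u_\ell=1-\ell/(dL)$. Let $\gamma_k(s)=1$ for $s\le k$ and $\gamma_k(s)=1/d$ for $s>k$. With independent standard Gaussians $\xi_{\ell,E}$, define
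$$\Psi_k(g)=\sum_{\ell=0}^L\gamma_k(\ell)\Big[u_\ell\langle D_\ell,g\rangle+\sum_Ew_E\,\xi_{\ell,E}\langle D_\ell,Eg\rangle\Big],\qquad p^k(y)\propto\Psi_k(K_{1/2}(y,\cdot)).$$

For $k\le L/2$, summation by parts shows that $\sum_\ell\gamma_k(\ell)u_\ell D_\ell$ is a convex combination of the $H_\ell$. Every weight is at least $d^{-3}$, and $H_k$ has weight at least $1-2/d$.

There are at most $e^{3R}$ Gaussians, so $\Vert\xi\Vert_\infty\le R$ with probability at least $1-1/d$. On this event, (1) and (2) bound the random part of $\Psi_k(f)$ by $4R^{-9}\sum_\ell\langle H_\ell,f\rangle$. This is at most $1/d$ times the deterministic part. Hence $p^k$ is a positive distribution with neighbor ratios at most $2S$, and
$$p^k(\mathcal A_k)\ge1-C/d.\tag{3}$$

The case $k=L$ serves as a reference. The standard deviation of $\Psi_L(g)$ is
$$\sigma(g)=\Big(\sum_{\ell,E}w_E^2\langle D_\ell,Eg\rangle^2\Big)^{1/2}.$$

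Let $m=C_*\sqrt{\log R}$, where $C_*$ is a large universal constant. Call $k$ *quiet* for a sequence of at most $N$ queries if
$$\#\{i:|\lambda_i-k|\le s\}\le s/m\qquad\text{for all }s>0.$$

**Lemma 4** (Influence across a quiet level). *Suppose $k$ is quiet. Let $g_i\in V_i$ and $g=\sum_ig_i$. Set $g^{(\ell)}=\sum_{\lambda_i>k}g_i$ for $\ell\le k$, and $g^{(\ell)}=\sum_{\lambda_i\le k}g_i$ for $\ell>k$. Then*
$$\sum_{\ell,E}w_E\,|\langle D_\ell,Eg^{(\ell)}\rangle|\le R^{-20}\sigma(g).$$

**Lemma 5** (Adaptive Gaussian comparison). *A deterministic procedure adaptively chooses $P$ indices. In experiment $e\in\{0,1\}$, index $i$ is answered by an affine function $Y_i^e$ of a standard Gaussian vector. For $\tau\le1/2$, call a sequence $i_1,\dots,i_P$ matched if, for all real $a_1,\dots,a_P$,*
$$\Big\Vert\sum_pa_p(Y^1_{i_p}-Y^0_{i_p})\Big\Vert_{L^2}\le\tau\,\mathrm{sd}\Big(\sum_pa_pY^0_{i_p}\Big).$$
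*Every event $\mathcal E$ consisting of transcripts with matched sequences satisfies $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-C\tau P$.*

*Proof of Theorem 2.* In experiment $k$, answer a query $(x,\theta)$ of level $\lambda$ with the numbers
$$\Psi_k(K_\theta(y,\cdot))/\gamma_k(\lambda),\qquad\mathrm{Ham}(x,y)\le1.$$
Give the sampler their ratios, or ones if some number is nonpositive. For $k\le L/2$ and $\Vert\xi\Vert_\infty\le R$, it receives exactly the score of $p^k$.

Fix a query sequence for which $k$ is quiet. A linear combination of its answers equals $\Psi_L(g)$ in experiment $L$ and $\sum_i\Psi_k(g_i)/\gamma_k(\lambda_i)$ in experiment $k$. The difference is
$$\sum_\ell e_\ell\Big[u_\ell\langle D_\ell,g^{(\ell)}\rangle+\sum_Ew_E\,\xi_{\ell,E}\langle D_\ell,Eg^{(\ell)}\rangle\Big],\qquad e_\ell\in\{d-1,\ 1/d-1\}.$$
The identity operator has weight $R^{-10}$. By Lemma 4, the $L^2$ norm of the difference is therefore at most $d(R^{10}+1)R^{-20}\sigma(g)\le R^{-8}\sigma(g)$. So the sequence is matched with $\tau=R^{-8}$ and $P\le R^2$.

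Next we count the integers $k$ that are not quiet. Each is the center of an interval of some radius $s\ge m$ containing at least $s/m$ query levels. By Vitali's covering argument, there is a disjoint subfamily whose threefold enlargements cover all these centers. Its radii sum to at most $mN$. Hence at most $7mN$ integers are not quiet.

The numbers $d\,\alpha(\rho_k/2)$ are at least $\sqrt d/8$ apart, so a word belongs to at most $C\sqrt{\log d}$ of the sets $\mathcal A_k$. Averaging over $0\le k\le L/2$ gives a $k$ with
$$\mathbb P_L(k\text{ is quiet and the output is outside }\mathcal A_k)\ge1-C(N+1)\sqrt{(\log R)/d}.$$
Apply Lemma 5 for each value of the sampler's internal randomness. The same bound then holds in experiment $k$, with a larger $C$. Finally, average over $\xi$ and fix a realization with $\Vert\xi\Vert_\infty\le R$ for which the output avoids $\mathcal A_k$ with this probability, up to an additive $1/d$. Comparing with (3) proves the theorem. $\square$

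## B Omitted Proofs in Appendix A

### B.1 Proof of Lemma 1

Weighting a uniform $\mathbf c$ by $G(\mathbf c,y)$ gives the posterior law, under which the tokens are independent. Let $\kappa_t(y)$ be the posterior mean of $\log_2G$. Position $j$ contributes one minus its posterior entropy in bits. This number lies in $[0,1]$ and depends only on $y^j$, which proves the claim about neighbors.

Positions with $y^j\notin\{1,2\}$ contribute zero to $\log G$. At any other position, the posterior odds of $\mathbf c^j\ne y^j$ are
$$u=\frac{(1-\theta)\mu_{y^j}}{\theta+(1-\theta)\mu_{y^j}}\le\min\{1,100\eta\}.$$
If $u=0$, the contribution is constant. Otherwise its log moment generating function has second derivative at most $u^{1+s}\log^2u$ at $s$.

For $|s|\le1/(2\Lambda)$, this derivative is at most $C\eta\Lambda^2$. Indeed, if $u\ge d^{-4}$, then $u^s\le e^2$ and $|\log u|\le4\Lambda$. If $u<d^{-4}$, then $u^{1/2}\log^2u\le C/d$.

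Chernoff's bound with $s=\pm1/(2\Lambda\sqrt{\eta d})$ bounds the probability in the lemma by $C\exp(-cw/(\Lambda\sqrt{\eta d}))$. This is at most $\tau$ when the constant in $w$ is large. $\square$

### B.2 Proof of Lemma 2

Fix $y\in\mathcal R$ and a neighbor $y'=y^{j\leftarrow a}$. We may assume that $q_t(y)$, $\mu_{y^j}$ and $\nu(a)$ are positive, since otherwise the pair contributes nothing. Put $v=\mu_{y^j}/\nu(y^j)\le2$. By homogeneity of $D_I$, the pair contributes
$$\nu_t(y)\,\nu(a)\,v\,D_I\big(Z(y')\Vert Z(y)\big).$$
The $j$-th factor of $G$ is at most $2$ at $y'$ and at least $v/2$ at $y$. Hence $Z(y')/Z(y)\le4/v$. Now use $D_I(b\Vert b')\le|b-b'|(1+\log_+(b/b'))$ and $v(1+\log(4/v))\le4$, and sum over pairs. $\square$

### B.3 Proof of Lemma 3

Draw the codewords independently from $\pi$. Each count in (i) is binomial with mean at most $n_s$. By Bernstein's inequality, it violates the bound with probability at most $2e^{-3R^2/8}$. There are at most $e^{3R}$ counts.

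For (ii), draw a codeword and its noisy copy $z$. Their agreement is binomial with mean $d\,\alpha(\rho_k/2)\ge d\,\alpha(1/4)$. It deviates by more than $\sqrt{d\log d}$ with probability at most $2d^{-2}$. Another codeword agrees with $z$ in at least $d\,\alpha(3/16)$ positions with probability at most $Me^{-d\mathcal I(\alpha(3/16))}\le2e^{-cd}$.

The expected mass outside $\mathcal A_k$ is thus at most $3d^{-2}$. By Markov's inequality and a union bound, (ii) fails with probability at most $3L/d$. Both properties therefore hold with positive probability. $\square$

### B.4 Proof of Lemma 4

Let $\bar F=\sum_\ell u_\ell D_\ell$. It is a convex combination of the $H_\ell$ with all weights at least $1/(dL)$. For a nonempty set $U$ of queries, put $V_U=\sum_{i\in U}V_i$. Define a norm by $\Vert g\Vert_U=\sup_\Delta|\Delta(g)|$, where $\Delta$ ranges over linear functionals satisfying
$$|\Delta(\varphi f_i)|\le S^{|J|}\langle\bar F,f_i\rangle\quad\text{for all }i\in U,\text{ all }J,\text{ and all }J\text{-multipliers }\varphi.\tag{4}$$
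We need two lemmas, proved in Appendix C.

**Lemma 6** (Locality). *There is a universal $c_0>0$ such that every query of level $\lambda$ and every $J$-multiplier $\varphi$ satisfy*
$$|\langle D_\ell,\varphi f\rangle|\le R^CS^{|J|}e^{-c_0(\ell-\lambda)^2}\langle\bar F,f\rangle.$$

**Lemma 7** (Isolation). *Let $U,U'$ be sets of queries with $n=|U|+|U'|\le\sqrt d/6$. Suppose every level in $U$ differs from every level in $U'$ by more than $64$. For each $g\in V_U$, there is an operator $A=\sum_Ea_EE$ that vanishes on $V_{U'}$ and satisfies*
$$\sum_E|a_E|/w_E\le R^{Cn^2},\qquad|\langle\bar F,Ag\rangle|\ge\Vert g\Vert_U.$$

*Proof of Lemma 4.* Sort the query levels and cut them into clusters at the gaps exceeding $64$. For a cluster $U$, put $g_U=\sum_{i\in U}g_i$, and let $s_U$ be its distance from $k$.

Quietness gives $s_U\ge m$ and $|U|\le(s_U+64|U|)/m$. Taking $m\ge128$, each cluster lies on one side of $k$ and within distance $2s_U$ of it. Define
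$$X=\max_Ue^{-c_0s_U^2/4}\Vert g_U\Vert_U.$$

Suppose $\ell$ is at distance at least $s_U/2$ from all levels of $U$. By Lemma 6 and (1), the functional $\langle D_\ell,E\,\cdot\rangle$ satisfies (4) after division by $R^C(2S^2)^{|E|}e^{-c_0s_U^2/4}$. Together with (2), this gives
$$\sum_Ew_E|\langle D_\ell,Eg_U\rangle|\le R^CX.\tag{5}$$
This applies to every cluster in $g^{(\ell)}$. The left side of Lemma 4 is therefore at most $R^CX$, and it remains to bound $X$.

Choose $U$ attaining the maximum and write $s=s_U$. Let $U'$ be the union of the other clusters $W$ with $s_W\le8s$. All queries in $U\cup U'$ have level within $16s$ of $k$, so their number $n$ is at most $16s/m$. Apply Lemma 7 to $g_U$. Since $0\le u_\ell\le1$,
$$e^{c_0s^2/4}X\le\sum_\ell|\langle D_\ell,Ag_U\rangle|.$$

If $|\ell-k|>4s$, then (5) bounds the summand by $R^{Cn^2}X$. If $|\ell-k|\le4s$, write
$$Ag_U=Ag-\sum_{W:\,s_W>8s}Ag_W.$$
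The first term contributes at most $R^{Cn^2}\sigma(g)$. Each remaining cluster $W$ is at distance at least $s_W/2$ from $\ell$, so (5) applies to it. Summing these bounds and taking $C_*$ large gives
$$e^{c_0s^2/4}X\le R^{Cn^2}(\sigma(g)+X)\le e^{c_0s^2/8}(\sigma(g)+X).$$
Hence $X\le2e^{-c_0m^2/8}\sigma(g)=2R^{-c_0C_*^2/8}\sigma(g)$. None of the constants $C$ depends on $C_*$, so a large $C_*$ proves the lemma. $\square$

### B.5 Proof of Lemma 5

Given the earlier answers, the Gaussian vector is conditioned on the corresponding affine equations. Its conditional law is the same as if those indices had been fixed in advance.

Along a matched sequence, a linear combination has zero variance in one experiment exactly when it does in the other, and its two values then agree. So both experiments have the same forced answers. For the other answers, the product of the conditional densities is the joint Gaussian density for the fixed sequence.

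Let $\zeta$ be the vector of successive standardized residuals of these answers in experiment $0$. It has at most $P$ entries, and $\mathbb E_0\Vert\zeta\Vert^2\le P$. In these coordinates, the fixed-sequence law in experiment $0$ is standard Gaussian. In experiment $1$, its mean has norm at most $\tau$, and its covariance has eigenvalues in $[(1-\tau)^2,(1+\tau)^2]$. On $\mathcal E$, the likelihood ratio is therefore at least
$$(1+\tau)^{-P}\exp\Big(\frac{\Vert\zeta\Vert^2}2-\frac{(\Vert\zeta\Vert+\tau)^2}{2(1-\tau)^2}\Big)\ge1-C\tau(P+\Vert\zeta\Vert^2).$$
Integrating over $\mathcal E$ under $\mathbb P_0$ proves the claim. $\square$

## C Omitted Proofs in Appendix B

### C.1 Proof of Lemma 6

Fix the query $(x,\theta)$. For $\rho\in[0,1]$, write $\alpha=\alpha(\theta\rho)$. On words that agree with $x$ in a fraction $p$ of the positions, $K_{\theta\rho}(x,\cdot)$ equals
$$K[p]=\exp\big(d\,\mathcal I(p)-d\,\mathrm{kl}(p\Vert\alpha)\big),$$
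which is nondecreasing in $p$. Put
$$\hat p=\alpha(\vartheta(x)),\qquad B(\rho)=K[\hat p]/M,\qquad\rho_*=\min\{1,\theta_*/\theta\}.$$
Then $|\alpha-\alpha_*|\ge|\rho-\rho_*|/16$.

**Step 1: one level.** We claim that, for $\rho=\rho_\ell$,
$$\big|\langle H_\ell,\varphi f\rangle-\mathbf 1\{\theta\rho<\theta_*\}\langle1,\varphi f\rangle\big|\le R^CS^{|J|}\big(B(\rho)+e^{-cd(\rho-\rho_*)^2}\big).\tag{6}$$

By the product structure, $\langle K_\rho(\mathbf c,\cdot),\varphi f\rangle=\psi(\mathbf c)K_{\theta\rho}(x,\mathbf c)$ for a $J$-multiplier $\psi$. The average of this function over the code is $\langle H_\ell,\varphi f\rangle$. Its average under $\pi$ is $\langle1,\varphi f\rangle$.

By Lemma 3(i), at most $R^C$ codewords have agreement fraction $p\ge\alpha_*$. Each contributes at most $B(\rho)$.

For each $p<\alpha_*$, replace the code average on that agreement class by its $\pi$-average. The error is at most $S^{|J|}R^2(\sqrt{n_{pd}}+1)K[p]/M$. For $1/S\le p<\alpha_*$, we have $n_{pd}\ge1$ and $\mathcal I(\alpha_*)-\mathcal I(p)\ge2(\alpha_*-p)^2$. Pinsker's inequality then gives
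$$(\sqrt{n_{pd}}+1)\frac{K[p]}M\le2e^{-d(\alpha_*-p)^2-2d(p-\alpha)^2}\le2e^{-\frac23d(\alpha-\alpha_*)^2}.$$
For $p<1/S$, the left side is at most its value at $p=1/S$.

Finally, under $K_{\theta\rho}(x,\cdot)\pi$ the agreement is $\mathrm{Bin}(d,\alpha)$. By Hoeffding's inequality, the $\pi$-average restricted to $p<\alpha_*$ is within $e^{-2d(\alpha-\alpha_*)^2}$ of $\mathbf 1\{\alpha<\alpha_*\}\langle1,\varphi f\rangle$. This proves (6).

**Step 2: the errors decay away from $\hat\rho$.** Let $\hat B=\max\{1,B(\hat\rho)\}$. We show that, for a universal $c'>0$,
$$B(\rho)+e^{-cd(\rho-\rho_*)^2}\le C\hat B\,e^{-c'd(\rho-\hat\rho)^2}.\tag{7}$$

If $\theta(S-1)\le1/256$, then $\rho_*=\hat\rho=1$ and $B(\rho)\le e^{d/256}/M\le e^{-d/256}$, so (7) holds. Otherwise, since $\hat p\ge1/8$,
$$-(\log B)''(\rho)=d\Big[\frac{\hat p\,\theta^2(S-1)^2}{(1+\theta\rho(S-1))^2}+\frac{(1-\hat p)\theta^2}{(1-\theta\rho)^2}\Big]\ge cd.\tag{8}$$
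The maximum of $B$ on $[0,1]$ is at $\hat\rho$, so $B(\rho)\le\hat Be^{-cd(\rho-\hat\rho)^2}$.

This proves (7) if $\rho_*=\hat\rho$. If not, then $\theta\rho_*=\theta_*$ and $B(\rho_*)\ge e^{d\mathcal I(\alpha_*)}/M\ge1/2$. Thus $\hat B\ge\frac12e^{cd(\rho_*-\hat\rho)^2}$. Now (7) follows from $(\rho-\hat\rho)^2\le2(\rho-\rho_*)^2+2(\rho_*-\hat\rho)^2$.

**Step 3: normalization.** We claim that $\hat B\le CdL\langle\bar F,f\rangle$. If $\hat B=1$, this follows from $H_L=1$.

Otherwise $\hat p=r(x)/d$, so a single codeword gives $\langle H_\ell,f\rangle\ge B(\rho_\ell)$ for every $\ell$. Either $\hat\rho=\rho_0$, or $\hat\rho\ge1/4$ is a stationary point of $B$. On $[1/8,1]$, the expression in (8) is at most $Cd$. The nearest grid point therefore satisfies $B(\rho_\ell)\ge c\hat B$, which proves the claim.

**Step 4: differences.** Subtract (6) at levels $\ell$ and $\ell-1$, using $H_{-1}=0$ when $\ell=0$. The indicator terms cancel except at the first $\ell$ with $\theta\rho_\ell<\theta_*$. There the remaining term has size at most one and $|\rho_\ell-\rho_*|\le1/L$, so the right side of (6) absorbs it. Conclude by (7), Step 3, and $d(\rho_\ell-\hat\rho)^2\ge(\ell-\lambda)^2/4$. $\square$

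### C.2 Proof of Lemma 7

We remove product functions by applying linear functionals to individual tokens. A similar device is used in identity testing (Shpilka and Volkovich, 2015). Here we need bounds that remain valid as query times approach each other.

The space $V_i$ is spanned by products that differ from $f_i$ in at most one factor. So *functionals that annihilate $f_{ij}$ at two distinct positions $j$ together annihilate $V_i$*. We may assume $g\ne0$.

**Step 1: separation.** For any two queries and every position $j$, we have $\Vert f_{ij}-f_{i'j}\Vert_\infty\ge|\theta_i-\theta_{i'}|$. Where their words differ, this improves to $\theta_i+\theta_{i'}$. Since $\vartheta\ge1/8$ and $\vartheta$ changes by at most $2/d$ between neighbors,
$$|\lambda_i-\lambda_{i'}|\le16\sqrt d\,\big(|\theta_i-\theta_{i'}|+2\,\mathrm{Ham}(x_i,x_{i'})/d\big).$$
If the levels differ by more than $64$, then $|\theta_i-\theta_{i'}|>2/\sqrt d$ or $\mathrm{Ham}(x_i,x_{i'})>\sqrt d$. Also $\max\{\theta_i,\theta_{i'}\}>1/8$, because otherwise both levels are zero. Thus, for $i\in U$ and $i'\in U'$, the factors differ by at least $1/d$ at $\sqrt d\ge6n$ or more positions.

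**Step 2: grouping the times.** Sort the number $0$ together with the $\theta_i$ for $i\in U$. There are at most $n$ consecutive gaps. Hence some $\delta\in\{R^{-40},R^{-80},\dots,R^{-40(n+1)}\}$ has no gap in $(R^{-40}\delta,\delta]$. Cutting at the gaps larger than $\delta$ produces groups of width at most $R^{-39}\delta$.

Decompose $g$ according to these groups. One summand has norm at least $\Vert g\Vert_U/n$. Call the queries of its group *members*, and all other queries in $U\cup U'$ *outsiders*. Our operator will annihilate all outsiders. We may therefore replace $g$ by this summand and absorb the factor $n$ at the end.

Choose a basis $b_1,\dots,b_S$ of the functions on $[S]$, and a center $v_i\in[S]^d$ for each member, as follows.

- If the group does not contain $0$, let $\omega>\delta$ be its smallest $\theta_i$. Set $b_a=1+\omega\chi_a$ and $v_i=x_i$.
- If it contains $0$, let $\omega=\delta$. Set $b_1=1$, $b_a=1+\omega\chi_a$ for $a\ge2$, and $v_i=(1,\dots,1)$.

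Each $b_a$ has mean one and values in $[1/2,S]$, and $\Vert b_a-b_{a'}\Vert_\infty\le S\omega$.

Write $h[a]$ for the coefficient of $b_a$ in a function $h$. In the first case, $h[a]=(h(a)-(1-\omega)\mathbb Eh)/(\omega S)$. In the second, $h[a]=(h(a)-h(1))/(\omega S)$ for $a\ge2$, and the coefficients sum to $\mathbb Eh$. In both cases, $|h[a]|\le3\Vert h\Vert_\infty/\omega$.

Put $\Gamma=R^{10}\omega/\delta$, so that $R^{10}\le\Gamma\le R^{Cn}$. Every member satisfies
$$\Vert f_{ij}-b_{v_i^j}\Vert_\infty\le R^{-38}\delta,\qquad\big|f_{ij}[a]-\mathbf 1\{a=v_i^j\}\big|\le3R^{-28}/\Gamma.\tag{9}$$

**Step 3: a dominant coefficient.** Expand $g=\sum_y\beta(y)b_y$, where $b_y=\bigotimes_jb_{y^j}$. Put $\Phi(y)=\langle\bar F,b_y\rangle>0$, which changes by a factor of at most $2S$ between neighbors. Let $\mathrm{dist}(y)$ be the distance from $y$ to the nearest center. Choose $y_0$ attaining
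$$W=\max_y|\beta(y)|\,\Phi(y)\,\Gamma^{\mathrm{dist}(y)}.$$
Maximality implies
$$|\beta(y)|\le(2S\Gamma)^{\mathrm{Ham}(y,y_0)}|\beta(y_0)|.\tag{10}$$

Let $\Delta$ satisfy (4). Given $y$, choose a member $i$ with $\mathrm{Ham}(y,v_i)=\mathrm{dist}(y)=s$. By (9),
$$b_y=(2S)^s\,\varphi\,f_i\prod_j\big(1+e_j(z^j)\big),$$
where $\varphi$ is a multiplier on $s$ positions and $|e_j|\le2R^{-38}$. Expanding the product gives
$$|\Delta(b_y)|\le2(2S^2)^s\langle\bar F,f_i\rangle\le4(4S^3)^s\Phi(y).$$
At most $nR^s$ words have $\mathrm{dist}(y)=s$. Therefore
$$\Vert g\Vert_U\le4nW\sum_{s\ge0}(4S^3R/\Gamma)^s\le8nW.\tag{11}$$

**Step 4: removing members with other centers.** Process the members in turn. Assign to member $i$ two unused positions where $v_i$ differs from $y_0$, or all such positions if fewer than two remain. At each assigned position $j$, apply the functional
$$h\longmapsto h[y_0^j]-\frac{f_{ij}[y_0^j]}{f_{ij}[v_i^j]}\,h[v_i^j].$$
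It annihilates $f_{ij}$, and by (9) the displayed ratio has size at most $6R^{-28}/\Gamma$.

Members assigned two positions are annihilated. Call the others *survivors*. Their centers agree with $y_0$ at every unused position.

Let $g'$ be the resulting function of the unused positions, with coefficients $\beta'$. We continue to write $y_0$ for its restriction to the unused positions. By (10),
$$|\beta'(y_0)-\beta(y_0)|\le\big((1+12SR^{-28})^{2n}-1\big)|\beta(y_0)|\le|\beta(y_0)|/2.$$
In particular, $g'\ne0$. So a survivor exists, and $\mathrm{dist}(y_0)\le2n$.

**Step 5: making one term dominate.** Let $y_1$ maximize $|\beta'(y)|\,\Gamma^{\mathrm{Ham}(y,y_0)}$ over words on the unused positions. Then (10) holds for $\beta'$ and $y_1$. The argument of Step 4 applies to $g'$ and the survivors, whose common center is now $y_0$. It shows that $\mathrm{Ham}(y_1,y_0)\le2n$. We use only this conclusion, and do not apply the functionals from this second argument.

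At each position where $y_1^j\ne y_0^j$, apply $h\mapsto h[y_1^j]$ and mark the position as used. By the choice of $y_1$, the new coefficients satisfy
$$|\beta''(y)|\le\Gamma^{-\mathrm{Ham}(y,y_0)}|\beta''(y_0)|,\qquad|\beta''(y_0)|\ge\tfrac12\Gamma^{-2n}|\beta(y_0)|.\tag{12}$$

**Step 6: removing the outsiders.** Fix a survivor $i$. Assign to each outsider $i'$ two unused positions where $\Vert f_{ij}-f_{i'j}\Vert_\infty\ge\delta$. By Steps 1 and 2, at least $6n$ positions qualify, and we use at most $6n$ in total.

At such a position, put $b=b_{y_0^j}=b_{v_i^j}$. By (9), some token $a$ satisfies $|b(a)-f_{i'j}(a)|\ge\delta/2$. Apply
$$h\longmapsto\frac{h(a)-f_{i'j}(a)\,\mathbb Eh}{b(a)-f_{i'j}(a)}.$$
This functional sends $f_{i'j}$ to zero and $b$ to one. It sends every basis function to a number of size at most $3S\omega/\delta$.

Finally, multiply by $b_{y_0^j}(z^j)$ at every used position. The complete operation $A_0$ is a tensor product of at most $6n$ single-token operators, each with entries of size at most $4S^2/\delta$. Hence $A_0=\sum_Ea_EE$ with $\sum_E|a_E|/w_E\le R^{Cn^2}$. It annihilates every outsider.

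In $\langle\bar F,A_0g\rangle$, the term indexed by $y_0$ equals $\beta''(y_0)\Phi(y_0)$. By (12), the other terms have total relative size at most
$$\sum_{s\ge1}\Big(R\cdot2S\cdot\frac{3S\omega}{\delta\,\Gamma}\Big)^s\le\frac12.$$
Using (11), (12) and $\mathrm{dist}(y_0)\le2n$, we obtain
$$|\langle\bar F,A_0g\rangle|\ge\tfrac14\Gamma^{-4n}W\ge\frac{\Gamma^{-4n}}{32n}\Vert g\Vert_U.$$
Since $\Gamma\le R^{Cn}$, the operator $A=32n^2\Gamma^{4n}A_0$ has the required properties. $\square$
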